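# Sharp CAPM Error Bounds for Markets of m-Sparse Sharpe Ratio Maximizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Lai and Li study an investor who maximizes the Sharpe ratio over long-only portfolios of at most $m$ assets. We ask how far expected returns can move from the Capital Asset Pricing Model (CAPM) when every investor does so. For any positive definite covariance matrix and any positive supply, the market-clearing expected returns are unique. In volatility units, no asset earns more than $O(1/m)$ above its CAPM return, and the value-weighted absolute error is at most $2/m$, with the constant $2$ optimal. A single asset can fall much further below its CAPM return. The worst shortfall has order $m^{-1/4}$ when correlations are nonnegative, and need not vanish otherwise. In diversified $r$-factor markets, a premium proportional to residual volatility reduces the error to the sharp order $r/m^2$. For general covariances, no polynomial-time pricing rule improves on the order $1/m$ unless P = NP.

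## 1 Introduction

Consider $N$ assets with expected excess returns $p\in\mathbb R^N$ and positive definite covariance matrix $Q$. The Sharpe ratio (SR) of a portfolio $w$ is
$$S(w)=\frac{p^\top w}{\sqrt{w^\top Qw}}. \tag{1.1}$$
If all investors maximize (1.1) without constraints, they hold the same portfolio, which must be the market portfolio $x$. With risk aversion normalized to one, this gives the CAPM relation $p=Qx$ [17].

Lin, Lai and Li [13] maximize (1.1) over long-only portfolios with at most $m$ assets, taking $p$ as data. When $m<N$, no such portfolio can be the market portfolio. If everyone follows their model, expected returns must adjust until several portfolios tie for the global optimum and together absorb the supply. The classical argument then says nothing about $p$.

Equilibria with limited diversification go back to Levy [12]. The formulas in that literature involve the investors' holdings or a special covariance structure. We know of no bound on the CAPM error that holds for an arbitrary covariance matrix when investors choose their $m$ assets optimally. This paper gives such bounds and shows that they are sharp.

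1) We prove that the equilibrium $p$ is unique and satisfies, coordinate by coordinate,
$$p\leqslant\Big[\Big(1-\frac1m\Big)Q+\frac1m\,\sigma\sigma^\top\Big]x,\qquad \sigma_i:=\sqrt{Q_{ii}}. \tag{1.2}$$
The right side is the CAPM with every correlation moved a fraction $1/m$ of the way to one.

2) We determine the worst value-weighted error, including its asymptotic constant, and the order of the worst error in the direction opposite to (1.2).

3) We identify the first-order correction to the CAPM in factor markets, and prove that computing it in general markets is NP-hard.

None of the bounds depends on $N$.

## 2 Related Works and Existing Problems

### 2.1 Sparse Sharpe Ratio Optimization

Let $\Omega:=\{v\in\mathbb R^N: v\geqslant0,\ \|v\|_0\leqslant m\}$. When some $p_i>0$, Theorem 1 of [13] shows that the optimal $m$-sparse SR portfolios are the normalized solutions of
$$\max_{v\in\Omega}\ U_p(v):=p^\top v-\tfrac12v^\top Qv. \tag{2.1}$$
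In [13], $Q\succeq\epsilon I$ is a regularized sample covariance, and (2.1) is treated by a Proximal Gradient Algorithm (PGA). Each iteration keeps the $m$ largest positive entries of $v+\alpha(p-Qv)$, where $0<\alpha<1/\|Q\|_2$. Theorem 7 of [13] certifies a limit $v$ as globally optimal if it has fewer than $m$ assets, or if it has $m$ assets and
$$(p-Qv)_i<\epsilon\min_{j\in\operatorname{supp}v}v_j\quad\text{for all }i\notin\operatorname{supp}v. \tag{2.2}$$
Exact methods [4] and recent learning-based methods [11] also concern a single investor, and impose no market clearing.

### 2.2 Equilibrium with Limited Diversification

The closest work is Levy's [12]. He limits the number of securities per investor and aggregates the first-order conditions. The expected return of an asset is then expressed through its covariances with the portfolios of its holders. Merton [15] obtains a closed form in a one-factor market where the assets available to each investor are prescribed. Mayshar [14] and Hirshleifer [10] let fixed costs determine participation, and the premium in [10] grows with the residual standard deviation. Dybvig [8] gives explicit bounds on deviations from factor pricing in frictionless markets.

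The difficulty in our setting is that the holdings solve a combinatorial problem whose data are the unknown prices. We avoid identifying them. A single exchange of assets gives an inequality that is linear in the investor's position, and market clearing averages it.

Several tools are borrowed. Existence follows from the usual convexifying effect of a continuum of agents [2]. Optimality under single exchanges is the coordinatewise optimality of Beck and Eldar [3]. The $x$-weighted sum of the inequalities (1.2) also follows from Maurey's sampling argument [16], although the individual inequalities do not. The vertex argument in Appendix A.3 is familiar from balanced sampling [7] and from duality gap bounds for sparse programs [1].

## 3 Equilibrium for m-Sparse Sharpe Ratio Maximization

### 3.1 m-Sparse Equilibrium Model

A *market* consists of a positive definite matrix $Q$, a supply vector $x$ with positive entries, and an integer $1\leqslant m<N$. A unit mass of investors solve (2.1).

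**Definition 1.** A vector $p$ is an *equilibrium* if some finitely supported probability distribution on the maximizers of (2.1) has mean $x$.

We write $\mathbb E$ for the average under this distribution. Positions scale with risk tolerance, so unequal tolerances only reweight the distribution and rescale $p$. The proof of the following theorem is in Appendix A.1.

**Theorem 1.** *Every market has exactly one equilibrium $p$. Let $\rho$ be the optimal $m$-sparse SR at $p$.*

*(i) Every maximizer $v$ of (2.1) satisfies $p^\top v=v^\top Qv=\rho^2$.*

*(ii) We have $p^\top x=\rho^2$. This number is the least mean value of $v^\top Qv$ over finitely supported distributions on $\Omega$ with mean $x$.*

*(iii) Every maximizer has exactly $m$ assets. If $Q\succeq\epsilon I$ with $\epsilon>0$, no maximizer satisfies (2.2).*

By item (iii), neither certificate of [13] can hold at equilibrium returns.

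### 3.2 Pricing Error Bounds

Define
$$e:=p-Qx,\qquad \bar\sigma:=\sigma^\top x,\qquad \sigma_M:=\sqrt{x^\top Qx},\qquad \Lambda:=\max_{v\in\Omega\setminus\{0\}}\frac{\sigma^\top v}{\sqrt{v^\top Qv}}.$$
Asset $i$ is underpriced relative to the CAPM if $e_i>0$, and overpriced if $e_i<0$. The number $\bar\sigma$ is the value-weighted volatility, and $\Lambda$ is the largest diversification ratio available to an investor. Our main theorem is proved in Appendix A.2.

**Theorem 2.** *The equilibrium of every market has the following properties.*

*(i) For every asset $i$,*
$$e_i\leqslant\frac{\sigma_i\bar\sigma-(Qx)_i}{m}.$$

*(ii) The value-weighted errors satisfy*
$$0\leqslant x^\top e\leqslant\frac{\bar\sigma^2-\sigma_M^2}{m},\qquad \sum_i x_i|e_i|\leqslant\frac{2(\bar\sigma^2-\sigma_M^2)}{m}.$$

*(iii) If $m\geqslant2$, then for every asset $i$,*
$$e_i\geqslant-\sigma_i\bar\sigma\,\min\Big\{2,\sqrt{\frac{2\Lambda}{m-1}}\Big\}.$$

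Item (i) has a consequence that is free of the risk aversion. Let $\beta_i:=(Qx)_i/\sigma_M^2$ and $\mu_M:=p^\top x$. Since $\mu_M\geqslant\sigma_M^2$, every asset with $\beta_i\geqslant0$ has Jensen's alpha
$$p_i-\beta_i\mu_M\leqslant\frac{\mu_M}{m}\Big(\frac{\sigma_i\bar\sigma}{\sigma_M^2}-\beta_i\Big).$$
For example, take $m=20$, $\beta_i=1$, $\sigma_i=\bar\sigma=2\sigma_M$ and a market premium of 6%. Then the alpha is at most 0.9%, whatever the remaining covariances are.

### 3.3 Corrections to the CAPM

A factor structure allows the error of order $1/m$ to be identified. The next theorem, proved in Appendix A.3, places no condition on the factor loadings.

**Theorem 3.** *Let $Q=BB^\top+\operatorname{diag}(d_1^2,\dots,d_N^2)$, where $B\in\mathbb R^{N\times r}$, $r<m$ and all $d_i>0$. Put $\bar d:=d^\top x$, and suppose that $d_ix_i\leqslant\bar d/(2m)$ for all $i$. Then there are factor premia $\lambda\in\mathbb R^r$ and a number $\tau$ such that*
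$$\sum_i x_i\big|p_i-(B\lambda)_i-\tau d_i\big|\leqslant\frac{r\,\bar d^{\,2}}{2m(m-r)},\qquad \Big|\frac{(m-r)\tau}{\bar d}-1\Big|\leqslant2\sqrt{\frac rm}.$$

For $r\ll m$, residual volatility thus has a common price close to $\bar d/m$. This extends the effect found in [10] to investors who choose their entire supports, and gives it an error bound.

Without such structure, the correction cannot be computed efficiently. The proof is in Appendix A.4.

**Theorem 4.** *There is a constant $c>0$ with the following property. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm maps every rational market $(Q,x,m)$ to a vector $\hat p$ with*
$$\sum_i x_i|\hat p_i-p_i|\leqslant c\,\bar\sigma^2/m.$$

By Theorem 2(ii), the rule $\hat p=Qx$ achieves this with $c=2$. The CAPM is therefore worst-case optimal among efficient pricing rules, up to a constant factor.

## 4 Sharpness Results

### 4.1 Results for Global Maximizers

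Explicit markets show that the bounds of Section 3 cannot be improved. They are constructed in Appendix A.5.

**Theorem 5.**

*(i) For every $m$, the ratio of the two sides of Theorem 2(i) can be arbitrarily close to one for all assets simultaneously.*

*(ii) The supremum of $m\sum_i x_i|e_i|/\bar\sigma^2$ over all markets equals $2$.*

*(iii) For $m\geqslant4$ and $t\in[1,m]$, there is a market with $2m$ assets and $\Lambda\leqslant\sqrt2\,t$ in which some asset has*
$$e_i\leqslant-\frac{\sigma_i\bar\sigma}{14}\sqrt{\frac tm}.$$
*All its correlations are nonnegative if $t\leqslant\sqrt m$, and at least $3/8$ if $t=1$.*

*(iv) For $1\leqslant r<m$, there is a market satisfying the hypotheses of Theorem 3 in which every choice of $(\lambda,\tau)$ leaves a value-weighted error of at least $c'r\bar d^{\,2}/m^2$. Here $c'>0$ is an absolute constant.*

Nonnegative correlations give $v^\top Qv\geqslant\sum_i\sigma_i^2v_i^2\geqslant(\sigma^\top v)^2/m$ on $\Omega$, so $\Lambda\leqslant\sqrt m$. Correlations of at least $3/8$ give $\Lambda\leqslant\sqrt{8/3}$. Theorems 2 and 5 now yield Table 1. Its first column uses the equicorrelated markets of Appendix A.5.

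**Table 1.** Worst error of a single asset, in units of $\sigma_i\bar\sigma$.

| Correlations | Underpricing | Overpricing |
|---|---|---|
| At least $3/8$ | $\Theta(1/m)$ | $\Theta(m^{-1/2})$ |
| Nonnegative | $\Theta(1/m)$ | $\Theta(m^{-1/4})$ |
| Arbitrary | $\Theta(1/m)$ | $\Theta(1)$ |

### 4.2 Results for Fixed Points of PGA

The proof of Theorem 2(i)–(ii) needs only that no investor gains by resizing, adding or exchanging one asset within $\Omega$. Being a fixed point of PGA is not enough, as shown in Appendix A.6.

**Proposition 6.** *For every $m$, there are a market and a vector $p$ such that $x$ is an average of fixed points of PGA for every admissible step size, while $(p-Qx)_i>\sigma_i\bar\sigma/6$ on two thirds of the supply.*

## 5 Concluding Remarks

When every investor holds an optimal $m$-sparse long-only portfolio, the CAPM remains accurate to order $1/m$ as an upper bound on each return and as a value-weighted approximation. Individual assets can be overpriced by much more.

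Our model has one period and common beliefs. The constant $2$ in Theorem 5(ii) is approached as $m\to\infty$, in markets with some negative correlations. We have not determined the best constant for a general fixed $m$, or under nonnegative correlations.

## A Appendix

Below, $\|\cdot\|$ is the Euclidean norm and $J$ is the all-ones matrix. The vectors $\mathbf 1_S$ and $\mathbf 1_i$ are the indicators of a set $S$ and of an index $i$.

### A.1 Proof of Theorem 1

Let $h(p):=\max_\Omega U_p$. This function is finite and convex, and the maximizers are bounded locally uniformly in $p$. By Danskin's theorem [6], $\partial h(p)$ is the convex hull of the maximizers. Hence $p$ is an equilibrium exactly when it maximizes $p^\top x-h(p)$.

Put $t:=\max_i p_i^+$. Single-asset positions give $h(p)\geqslant t^2/(2\max_iQ_{ii})$, so
$$p^\top x-h(p)\leqslant t\,\mathbf 1^\top x-\frac{t^2}{2\max_iQ_{ii}}-\sum_i x_ip_i^-.$$
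The right side tends to $-\infty$ as $\|p\|\to\infty$. Thus an equilibrium exists.

Every maximizer $v$ of $U_p$ satisfies the first-order condition
$$p_i=(Qv)_i\quad\text{for }i\in\operatorname{supp}v. \tag{A.1}$$
It follows that $p^\top v=v^\top Qv=2h(p)$. At an equilibrium some maximizer is nonzero, so $h(p)>0$. Since $\max_{s\geqslant0}U_p(sw)=S(w)^2/2$ whenever $p^\top w>0$, we get $2h(p)=\rho^2$. This proves item (i), and averaging gives $p^\top x=\rho^2$.

Any distribution on $\Omega$ with mean $x$ and average $\mathbb E'$ satisfies
$$p^\top x-\tfrac12\mathbb E'[v^\top Qv]=\mathbb E'[U_p(v)]\leqslant\rho^2/2.$$
So $\mathbb E'[v^\top Qv]\geqslant\rho^2$, with equality exactly when the distribution is carried by maximizers of $U_p$. This proves item (ii).

If $p'$ is another equilibrium, its distribution also attains this minimum, and is therefore carried by common maximizers of $U_p$ and $U_{p'}$. Each asset $i$ belongs to the support of one of them, because $x_i>0$. Then (A.1) gives $p_i=p_i'$, which proves uniqueness.

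Since $x\notin\Omega$, the maximizer of $U_p$ is not unique. A maximizer $v$ with fewer than $m$ assets would satisfy $p\leqslant Qv$ as well as (A.1). It would then be the unique maximizer of the strictly concave function $U_p$ on the whole orthant, a contradiction.

Finally, suppose that a maximizer $v$ with support $S$ satisfies (2.2). Put $g:=p-Qv$ and $v_{\min}:=\min_{j\in S}v_j$. For $u\in\Omega\setminus\{v\}$ with support $T$,
$$U_p(u)-U_p(v)\leqslant\sum_{i\in T\setminus S}\Big(g_iu_i-\frac\epsilon2u_i^2\Big)-\frac\epsilon2\sum_{j\in S}(u_j-v_j)^2.$$
This is negative if $T\subset S$. Otherwise, each term of the first sum is strictly less than $\epsilon v_{\min}^2/2$, each $j\in S\setminus T$ subtracts at least that amount, and $|T\setminus S|\leqslant|S\setminus T|$. So it is again negative. Thus $v$ is the unique maximizer, a contradiction. ∎

### A.2 Proof of Theorem 2

We first establish the exchange inequality.

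**Lemma 7.** *Every maximizer $v$ of (2.1) satisfies*
$$m\,(p-Qv)\leqslant(\sigma^\top v)\,\sigma-Qv. \tag{A.2}$$

*Proof.* The right side is nonnegative because $Q_{ij}\leqslant\sigma_i\sigma_j$. Put $g:=p-Qv$. If $v$ has fewer than $m$ assets, then $g\leqslant0$ and (A.2) holds.

Otherwise, fix any index $i$ and any $j\in\operatorname{supp}v$, and let $t:=v_j\sigma_j/\sigma_i$. The vector $v-v_j\mathbf 1_j+t\mathbf 1_i$ lies in $\Omega$. Since $g_j=0$, optimality gives
$$0\geqslant tg_i-\tfrac12\big(t^2\sigma_i^2-2tv_jQ_{ij}+v_j^2\sigma_j^2\big)=t\big(g_i-v_j(\sigma_i\sigma_j-Q_{ij})\big).$$
Divide by $t$ and sum over the $m$ choices of $j$. ∎

*Proof of Theorem 2.* Both sides of (A.2) are affine in $v$, and $\mathbb E[v]=x$. Averaging gives item (i).

By Theorem 1 and convexity, $x^\top e=\mathbb E[v^\top Qv]-\sigma_M^2\geqslant0$. The bound in item (i) is nonnegative, so it also bounds $e_i^+$. Hence
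$$x^\top e\leqslant\sum_i x_ie_i^+\leqslant\frac{\bar\sigma^2-\sigma_M^2}{m}.$$
Item (ii) follows from $\sum_i x_i|e_i|=2\sum_i x_ie_i^+-x^\top e$. In particular, $\sigma_M\leqslant\rho\leqslant\bar\sigma$.

For item (iii), choose a maximizer $v$ with $v_i>0$, and put $\Delta:=(v-x)^\top Q(v-x)$. By (A.1) and the Cauchy–Schwarz inequality,
$$|e_i|=|(Q(v-x))_i|\leqslant\sigma_i\sqrt\Delta.$$
The triangle inequality gives $\sqrt\Delta\leqslant\rho+\sigma_M\leqslant2\bar\sigma$. Taking the inner product of (A.2) with $x$ and using $p^\top x=\rho^2$ gives
$$(m-1)(\rho^2-x^\top Qv)\leqslant\bar\sigma\,\sigma^\top v-\rho^2\leqslant\Lambda\bar\sigma\rho\leqslant\Lambda\bar\sigma^2.$$
Therefore $\Delta=\rho^2+\sigma_M^2-2x^\top Qv\leqslant2(\rho^2-x^\top Qv)\leqslant2\Lambda\bar\sigma^2/(m-1)$. ∎

### A.3 Proof of Theorem 3

Replace $v_i$, $x_i$, $p_i$ by $d_iv_i/\bar d$, $d_ix_i/\bar d$, $p_i/(d_i\bar d)$, and divide row $i$ of $B$ by $d_i$. This preserves the equilibrium and the assertions. We may thus assume $d=\mathbf 1$, $\mathbf 1^\top x=1$ and $x_i\leqslant1/(2m)$. Put $k:=m-r$ and
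$$\mathcal K:=\Big\{v:0\leqslant v_i\leqslant\frac{\mathbf 1^\top v}{k}\text{ for all }i\Big\},\qquad \Phi(v):=p^\top v-\tfrac12\|B^\top v\|^2-\frac{(\mathbf 1^\top v)^2}{2k}.$$

We first show that $\Phi\leqslant\rho^2/2$ on $\mathcal K$. Take $v\in\mathcal K$ with $Y:=\mathbf 1^\top v>0$. The polytope
$$\{u:\ 0\leqslant u_i\leqslant Y/k,\ \ \mathbf 1^\top u=Y,\ \ B^\top u=B^\top v\}$$
has a vertex $u$ with $p^\top u\geqslant p^\top v$. At most $r+1$ coordinates of $u$ lie strictly between their bounds. If there are none, $u$ has $k$ nonzero coordinates. If there are some, at most $k-1$ coordinates equal $Y/k$. In both cases $u\in\Omega$. Since $\|u\|^2\leqslant Y^2/k$, we get $\Phi(v)\leqslant U_p(u)\leqslant\rho^2/2$.

On $\Omega$ we have $\|v\|^2\geqslant(\mathbf 1^\top v)^2/m$. Convexity then gives $\rho^2=\mathbb E[v^\top Qv]\geqslant\|B^\top x\|^2+1/m$. With $p^\top x=\rho^2$, this yields
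$$\Phi(x)\geqslant\frac{\rho^2}2-\frac r{2km}.$$

Let $v^*$ maximize $\Phi$ on $\mathcal K$, and put $Y^*:=\mathbf 1^\top v^*$. A maximizer exists because $\Phi\to-\infty$ at infinity in the orthant. The KKT conditions provide $\xi,\nu\geqslant0$ with
$$\nabla\Phi(v^*)=\xi-\nu-\frac{\mathbf 1^\top\xi}{k}\mathbf 1,\qquad \nabla\Phi(v^*)^\top v^*=0.$$
Set $\lambda:=B^\top v^*$ and $\tau:=(Y^*-\mathbf 1^\top\xi)/k$, so that $p-B\lambda-\tau\mathbf 1=\xi-\nu$. Expanding $\Phi$ about $v^*$ gives
$$\frac r{2km}\geqslant\Phi(v^*)-\Phi(x)\geqslant\sum_i\xi_i\Big(\frac1k-x_i\Big)+\nu^\top x+\frac{(Y^*-1)^2}{2k}.$$
Since $1/k-x_i\geqslant1/(2k)\geqslant x_i$, we conclude that
$$\sum_i x_i|\xi_i-\nu_i|\leqslant\frac r{2km},\qquad \mathbf 1^\top\xi\leqslant\frac rm,\qquad |Y^*-1|\leqslant\sqrt{\frac rm}.$$
The first inequality is the claimed error bound. The other two give $|k\tau-1|\leqslant2\sqrt{r/m}$. ∎

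### A.4 Proof of Theorem 4

We use Guruswami's hardness theorem for set splitting [9], in its bounded-occurrence form [5, 18].

**Fact 8.** *There are an integer $D$ and a rational $\gamma\in(0,1)$ for which the following problem is NP-hard. Given a family of four-element subsets of $\{1,\dots,m\}$, with each element in at most $D$ sets, distinguish between:*

*(a) some $z\in\{\pm1\}^m$ sums to zero on every set;*

*(b) every $z\in\{\pm1\}^m$ has a nonzero sum on at least a fraction $\gamma$ of the sets.*

*Proof of Theorem 4.* Discard unused elements, so that there are at least $m/4$ sets. Let $H$ be the incidence matrix, with one row per set. Then $\|H\|_2^2\leqslant4D$. Put $\delta:=\gamma/(16D)$.

Take $2m$ assets, write $v=(v',v'')$ with $v',v''\in\mathbb R^m$, let $x:=\mathbf 1/(2m)$, and define
$$v^\top Qv:=\|v'+v''\|^2+\|H(v'-v'')\|^2+\tfrac\delta2\|v\|^2.$$
Then $\bar\sigma^2\leqslant D+2$.

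In case (a), the two positions $(\mathbf 1\pm z,\mathbf 1\mp z)/(2m)$ lie in $\Omega$ and average to $x$. Theorem 1(ii) gives $p^\top x\leqslant(1+\delta/2)/m$.

In case (b), take $v\in\Omega$ and put $y:=m(v'+v'')$ and $s:=m(v'-v'')$. Let $z$ be the sign vector of $s$, with $z_j=1$ if $s_j=0$. If at most one asset of pair $j$ is held, then $(s_j-z_j)^2=(y_j-1)^2$. If both are held, then $(s_j-z_j)^2\leqslant1+(y_j-1)^2$.

Since $v$ is $m$-sparse, there are no more doubly held pairs than empty pairs, and each empty pair contributes $1$ to $\|y-\mathbf 1\|^2$. Hence $\|s-z\|^2\leqslant2\|y-\mathbf 1\|^2$. Nonzero entries of $Hz$ have magnitude at least $2$, so
$$\gamma m\leqslant\|Hz\|^2\leqslant2\|Hs\|^2+16D\|y-\mathbf 1\|^2.$$
Thus $\|y-\mathbf 1\|^2+\|Hs\|^2\geqslant\delta m$. In equilibrium $\mathbb E[y]=\mathbf 1$, and therefore
$$p^\top x=\mathbb E[v^\top Qv]\geqslant\frac{m+\mathbb E\big[\|y-\mathbf 1\|^2+\|Hs\|^2\big]}{m^2}\geqslant\frac{1+\delta}m.$$

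With $c:=\delta/(5(D+2))$, the number $\hat p^\top x$ is within $\delta/(5m)$ of $p^\top x$, which distinguishes the two cases. ∎

### A.5 Proof of Theorem 5

In each construction we exhibit $p$ and maximizers of $U_p$ with mean $x$. Theorem 1 then identifies $p$ as the equilibrium.

**Item (i).** Let $Q:=(1-\theta)I+\theta J$ with $0\leqslant\theta<1$, let $x:=\mathbf 1/N$, and put $q:=\theta+(1-\theta)/m$. On $\Omega$ we have $v^\top Qv\geqslant q(\mathbf 1^\top v)^2$. So for $p:=q\mathbf 1$, every $\mathbf 1_S/m$ with $|S|=m$ is a maximizer, and these average to $x$.

Here $e_i=(1-\theta)(1/m-1/N)$, while the bound is $(1-\theta)(1-1/N)/m$. Their ratio tends to one as $N\to\infty$.

**Item (ii).** Theorem 2 gives the upper bound. For the lower bound, fix $s\in(0,1)$ and an integer $K\geqslant2$, let $m$ be large, and put $\zeta:=(1-s)/(sm)$. Define $\ell\in\mathbb R^m$ by $\ell_j:=s$ for $j<m$ and $\ell_m:=m\zeta-(m-1)s<0$. Its entries have mean $\zeta$.

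Take $K$ blocks of $m$ assets. For $v=(v_1,\dots,v_K)$, write
$$Y_k:=\mathbf 1^\top v_k,\qquad L_k:=\ell^\top v_k,\qquad Y:=\sum_kY_k,\qquad L:=\sum_kL_k.$$
Define $Q$ and $p$ by
$$v^\top Qv:=\sum_k\Big(\|v_k\|^2-\frac{Y_k^2}m+L_k^2\Big)+L^2+s^2Y^2,\qquad p^\top v:=2\zeta L+s^2Y.$$
The matrix $Q$ is positive definite because $\ell^\top\mathbf 1\neq0$.

Let $v^{(k)}$ put weight $1/m$ on each asset of block $k$. Then $2U_p(v^{(k)})=2\zeta^2+s^2$. For $v\in\Omega$, put $W:=Y^2-\sum_kY_k^2\geqslant0$. Using $\|v\|^2\geqslant Y^2/m$, we obtain
$$2U_p(v^{(1)})-2U_p(v)\geqslant s^2(Y-1)^2+\frac Wm+2(L-\zeta)^2-\Big(L^2-\sum_kL_k^2\Big). \tag{A.3}$$
We claim that the right side is nonnegative. Since $L^2\leqslant2(L-\zeta)^2+2\zeta^2$, this holds if $s^2(Y-1)^2+W/m\geqslant2\zeta^2$.

Otherwise $|Y-1|$ and $W$ are $O(1/m)$, with constants depending only on $s$. Relabel the blocks so that $Y_1$ is largest, and put $y:=Y-Y_1$. From $W\geqslant Yy$ we get $y=O(1/m)$. For large $m$ we thus have $Y_1\geqslant1-s$, and so $W\geqslant2Y_1y\geqslant2(1-s)y$. With $R:=L-L_1\leqslant sy$,
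$$L^2-L_1^2=2\zeta R+2(L-\zeta)R-R^2\leqslant\frac{2(1-s)y}m+(L-\zeta)^2\leqslant\frac Wm+(L-\zeta)^2.$$
This proves the claim. Hence every $v^{(k)}$ is a maximizer, and $p$ is the equilibrium for $x:=\mathbf 1/(Km)$.

On each block, $e=(1-1/K)\zeta\ell$. The mean of $|\ell_j|$ is at most $2s$ and tends to $2s$ as $m\to\infty$. Therefore
$$m\sum_i x_i|e_i|\longrightarrow2(1-1/K)(1-s).$$
Also $\sigma_j\leqslant1+s+\sqrt2|\ell_j|$, so $\bar\sigma\leqslant1+4s$. Letting $K\to\infty$ and $s\to0$ proves item (ii).

**Item (iii).** In four mutually orthogonal subspaces, choose unit vectors $w$ and $z$, and two families $(r_j)_{j\leqslant m}$ and $(s_j)_{j\leqslant m}$, each with Gram matrix $I-J/m$. Put $\psi:=\frac12\sqrt{t/m}\in[1/m,1/2]$ and
$$u:=(1-\psi^2)w+\psi s_1+\chi z.$$
Here $\chi>0$ is chosen so that $\|u\|=1$, which is possible because $(1-\psi^2)^2+\psi^2<1$.

Let $Q$ be the Gram matrix of the vectors $a_j:=u+r_j$, forming block $A$, and $b_j:=w/t+s_j$, forming block $A'$. These $2m$ vectors span a space of dimension $2m$, so $Q$ is positive definite. Let $p$ equal $1$ on $A$ and $1/t$ on $A'$. Across the blocks,
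$$\langle a_i,b_j\rangle=\frac1t-\frac1{4m}+\psi\Big(\delta_{j1}-\frac1m\Big)\geqslant\frac1t-\frac1m,$$
where $\delta_{j1}$ is the Kronecker symbol. Consequently,
$$Q\geqslant pp^\top+I-J/m\quad\text{entrywise}, \tag{A.4}$$
with equality inside each block. Thus $v^\top Qv\geqslant(p^\top v)^2$ on $\Omega$, and so $U_p\leqslant1/2$ there. The value $1/2$ is attained at $\mathbf 1_A/m$ and at $t\mathbf 1_{A'}/m$.

Let $x$ be their mixture with weights $1-\eta$ and $\eta:=1/(4t)$. For the asset $b_1$,
$$e_i=(1-\eta)\Big(\frac1{4m}-\psi\Big(1-\frac1m\Big)\Big)\leqslant-\frac34\cdot\frac\psi2=-\frac3{16}\sqrt{\frac tm}.$$
All variances are at most $2$ and $\mathbf 1^\top x\leqslant5/4$, so $\sigma_i\bar\sigma\leqslant5/2$. Since $3/40>1/14$, the stated bound follows.

From $v^\top Qv\geqslant(p^\top v)^2$ we get $\Lambda\leqslant\max_i\sigma_i/p_i\leqslant\sqrt2\,t$. By (A.4), all covariances are at least $t^{-2}-1/m$, which gives the assertions on correlations.

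**Item (iv).** Take four blocks of $m$ assets, with $d=\mathbf 1$. For $j\leqslant r$, the $j$-th assets of the four blocks have loadings $0,0,1,2$ on factor $j$. All other loadings vanish. Let $x_i:=1/(4m\sigma_i)$. Then $1/2\leqslant\bar d\leqslant1$ and $x_i\leqslant\bar d/(2m)$.

Correlations are nonnegative, so $v^\top Qv\geqslant(\sigma^\top v)^2/m$ on $\Omega$. Assets within a block are uncorrelated. Hence, for $p:=\sigma/m$, the position with weights $1/(m\sigma_i)$ on one block is a maximizer. These four positions average to $x$.

The points $(b,\sqrt{1+b^2})$ for $b=0,1,2$ are not collinear. So for each $j\leqslant r$, every choice of $(\lambda_j,\tau)$ misprices one of the $j$-th assets by at least $c_0/m$, where $c_0>0$ is absolute. That asset has supply at least $1/(4\sqrt5\,m)$. Summing over $j$ proves item (iv). ∎

### A.6 Proof of Proposition 6

Take four blocks $S_1,\dots,S_4$ of $m$ assets, $Q:=I+J$, and $(c_1,c_2,c_3,c_4):=(1,1,2,2)$. Let $v^{(k)}:=c_k\mathbf 1_{S_k}/m$, let $x$ be the average of these four positions, and put $p_i:=c_k(1+1/m)$ on $S_k$.

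The vector $p-Qv^{(k)}$ vanishes on $S_k$ and is at most $3$ elsewhere. Since $\alpha<1/(4m+1)$, we have $3\alpha<c_k/m$. So each $v^{(k)}$ is a fixed point of PGA.

The blocks $S_3$ and $S_4$ carry two thirds of the supply. On them,
$$(p-Qx)_i=\frac12+\frac3{2m},\qquad \sigma_i\bar\sigma=3,$$
which gives the stated inequality. ∎
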